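# TV-ICE and the Total Variation Posterior Mean in the Fine-Grid, Low-Noise Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Total Variation denoising by Iterated Conditional Expectation (TV-ICE) was observed to give nearly the same images as the posterior mean (TV-LSE), and an explanation was left open. We give one in an asymptotic regime. A continuous periodic image is sampled on a grid of side $n\to\infty$, the weight $\lambda$ of the anisotropic total variation is proportional to $n$, and the noise level $\sigma$ tends to zero. We prove that TV-ICE converges uniformly in probability, in every dimension and with no relation imposed between $n$ and $\sigma$. Its counterpart is TV-LSE with weight $\kappa\lambda$, where $\kappa\approx1.646$ is an explicit constant. In dimension one the two limits are equal. In dimension two they can differ only on connected regions that contain a local extremum of both. For $C^1$ images and small $\lambda/n$, they have exactly the same level sets away from the critical values. No change of weight makes them equal for all planar images. The main tool is a comparison principle for monotone schemes that requires no energy.

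***Index Terms***: image denoising; total variation; posterior mean; iterated conditional expectation; scaling limit; crystalline curvature.

## 1. INTRODUCTION

The Total Variation (TV) model of Rudin, Osher and Fatemi (ROF) [1] restores an image by the mode of a posterior distribution. The mean of this distribution, called TV-LSE, avoids the staircasing of the mode but is usually computed by slow Monte Carlo methods [2]. Louchet and Moisan [3] introduced a fast substitute, TV-ICE, in which each pixel equals its conditional mean given the others. They found the two estimators visually almost identical, and asked for a study of the TV-ICE solution and an explanation of this similarity.

The difficulty is that TV-ICE is not defined by an energy, and its equation is not in divergence form. Here we show that it nevertheless has a limit on fine grids at low noise, and we compare this limit with that of TV-LSE. The mechanism is a reduction of dimension. Where a planar image is steep in one direction, the two neighbors in that direction drop out of the equation. The remaining one-dimensional equation is asymptotically in divergence form, with a flux that saturates at $\kappa$ times the ROF value. On flat zones this reduction is unavailable, and the two estimators can differ.

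Later work extended TV-ICE to Poisson noise and proved the absence of staircasing [4], and the low-noise convergence of TV-LSE to ROF is known [2, 5]. We know of no earlier asymptotic comparison of TV-ICE with TV-LSE. Chatterjee and Souganidis [6] obtained local PDE limits for related monotone schemes, including the median scheme, by the method of Barles and Souganidis [7] (see also [8]). That method needs a comparison principle for the limit problem. Our limit is nonlocal and of crystalline type. The comparison principles for such problems in [9, 10, 11] describe the curvature of a flat zone as the divergence of a vector field attached to an energy, and we have no such description. We therefore compare two approximating sequences directly. From these works we borrow the ideas of treating facets dimension by dimension and of examining the distance between level sets.

Section 2 states the results, studies the local operator of TV-ICE and removes the noise. Section 3 proves the comparison principle for a general class of schemes. Section 4 applies it to TV-ICE and computes the constants.

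## 2. DEFINITION AND PROPERTIES OF THE LIMIT

### 2.1. The three estimators

Let $\mathbb T=\mathbb R/\mathbb Z$, $h=1/n$ and $\Omega=(h\mathbb Z/\mathbb Z)^d\subset\mathbb T^d$. We write $E=\{\pm e_1,\dots,\pm e_d\}$ and
$$\nabla_eu(x)=\frac{u(x+he)-u(x)}h,\qquad \nabla u=(\nabla_eu)_{e\in E}.$$
Distances $|x-y|$ are $\ell^1$ distances unless otherwise indicated. Given an image $v:\Omega\to\mathbb R$, the posterior density is
$$\pi(u)\propto\exp\Big(-\frac{\|u-v\|_2^2+\lambda\,TV(u)}{2\sigma^2}\Big),\qquad TV(u)=\sum_{x\in\Omega}\sum_{i=1}^d|u(x+he_i)-u(x)|.$$
Its mode is $\hat u_{\rm ROF}$ and its mean is $\hat u_{\rm LSE}$. The TV-ICE image is the solution of
$$\hat u_{\rm ICE}(x)=\mathbb E_\pi\big(u(x)\mid u(y)=\hat u_{\rm ICE}(y)\text{ for all }y\ne x\big),\qquad x\in\Omega. \tag{1}$$

For $f\in C(\mathbb T^d)$ and $\Lambda>0$, let $R_\Lambda[f]$ be the minimizer of the continuum ROF energy
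$$\frac12\int_{\mathbb T^d}(u-f)^2+\Lambda\sum_{i=1}^d|D_iu|(\mathbb T^d). \tag{2}$$
This energy corresponds to the discrete weight $\lambda=2\Lambda n$. The modulus of continuity of $f$ is denoted by $\omega$.

### 2.2. Main results

**Theorem 1 (and definition of $U_\Lambda$)** *Let $d\ge1$, $f\in C(\mathbb T^d)$ and $\Lambda>0$. Take $\lambda=2\Lambda n$ and $v=f+\sigma\xi$, where the $\xi(x)$ are independent standard Gaussian variables. There is a continuous function $U_\Lambda[f]$ such that, as $n\to\infty$ and $\sigma\to0$ in any manner,*
$$\max_\Omega\big|\hat u_{\rm ICE}-U_\Lambda[f]\big|\to0,\qquad h^d\sum_\Omega\big(\hat u_{\rm LSE}-R_\Lambda[f]\big)^2\to0$$
*in probability. The same holds for $v=f$.*

The two limits are related through the constant
$$\kappa=3\int_0^1\frac{dt}{1+3t^2+2t^3}\approx1.646. \tag{3}$$
In the next two theorems, $U=U_\Lambda[f]$ is the limit of TV-ICE with weight $\lambda$, and $R=R_{\kappa\Lambda}[f]$ is the limit of TV-LSE with weight $\kappa\lambda$. Local extrema need not be strict.

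**Theorem 2** *Let $f$ be continuous and $\Lambda>0$. If $d=1$, then $U=R$. If $d=2$ and $U(x)>R(x)$, then the connected component of $x$ in $\{U>R\}$ contains a point $z$ that is a local maximum of $U$ and a local minimum of $R$, and satisfies*
$$R(z)\le R(x)<U(x)\le U(z).$$
*The same statement holds with $U$ and $R$ exchanged.*

Local extrema are places where ROF forms plateaus (see [12] for the isotropic model). Away from them the agreement can be made explicit.

**Theorem 3** *Let $f\in C^1(\mathbb T^2)$ have no critical value in $[s_1,s_2]$. For all sufficiently small $\Lambda>0$, we have $U=R$ on $f^{-1}([s_1,s_2])$, and $\{U>s\}=\{R>s\}$ for every $s\in[s_1,s_2]$.*

The exceptional regions in Theorem 2 cannot be removed.

**Theorem 4** *Let $d=2$. If $f$ is continuous and depends only on $x_1$, then $U_\Lambda[f]=R_{\kappa'\Lambda}[f]$, where*
$$\kappa'=\int_0^\infty\frac{8p+2}{8\exp(2p)-8p^2-12p-7}\,dp<\kappa. \tag{4}$$
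*Moreover, for any $\Lambda,\Lambda'>0$ there is a smooth $f$ with $U_\Lambda[f]\ne R_{\Lambda'}[f]$.*

### 2.3. The local operator of TV-ICE

For $g\in\mathbb R^E$ and $\gamma\ge0$, consider the probability densities
$$\rho(r)\propto\exp\Big(-\frac{\gamma r^2}2-tr-\sum_{e\in E}|r-g_e|\Big). \tag{5}$$
Here $t\in\mathbb R$ if $\gamma>0$, and $|t|<2d$ if $\gamma=0$. The mean decreases strictly from $+\infty$ to $-\infty$ as $t$ increases. Let $\Phi_\gamma(g)$ be the value of $t$ for which it vanishes, and put $\Phi=\Phi_0$.

Set $\varepsilon=\sigma^2/\Lambda$. Writing the gray level at $x$ as $u(x)+\varepsilon hr$ in the conditional density turns (1) into
$$u-v=\frac\Lambda h\,\Phi_\gamma(\nabla u/\varepsilon),\qquad\gamma=(\sigma h/\Lambda)^2. \tag{6}$$

Call $g$ *balanced* if $g_{-e}=-g_e$ for all $e$. A $C^1$ function $\Psi:\mathbb R^E\to\mathbb R$ is *admissible* if it has the following properties.

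- **(A1)** $\Psi$ vanishes on balanced vectors.
- **(A2)** $0\le\partial_e\Psi(g)\le C/(1+g_e^2)$.
- **(A3)** For each nonempty $I\subset\{1,\dots,d\}$ there are continuous *coefficients* $a_i^I:\mathbb R^I\to[0,\infty)$, $i\in I$, such that $\partial_{\pm e_i}\Psi(g)\to a^I_i(p)$ whenever $g_{\pm e_l}\to\pm p_l$ for $l\in I$, while $g_{-e_l}=-g_{e_l}$ and $|g_{e_l}|\to\infty$ for $l\notin I$.

We shall often use (A2) in the form
$$\Psi(g)\le\Psi(g')+C\sum_e(\arctan g_e-\arctan g'_e)^+. \tag{7}$$

**Lemma 1** *With constants depending only on $d$:*

*(i) $\Phi_\gamma$ is odd and increasing in each variable, and $|\Phi_\gamma-\Phi|\le C\sqrt\gamma$.*

*(ii) $\Phi$ is admissible, with*
$$a_i^I(p)=\frac{\int_{|p_i|}^\infty r\rho_p(r)\,dr}{\int_0^\infty r^2\rho_p(r)\,dr},\qquad\rho_p(r)=\exp\Big(-2\sum_{l\in I}(|r|-|p_l|)^+\Big). \tag{8}$$

*(iii) If $M\ge1$, $\|g\|_\infty\le M$ and $|\Phi(g)|\le1$, then $\sum_e\partial_e\Phi\ge1/(CM^2)$ and $|\partial_{e'}\partial_e\Phi|\le CM\,\partial_e\Phi$ at $g$.*

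**Proof** Let $\rho$ be the centered density (5) and $V$ its variance. Implicit differentiation and integration by parts give, respectively,
$$\partial_e\Phi_\gamma=\frac{\mathbb E[r\,{\rm sign}(r-g_e)]}V=\frac2V\int_{g_e}^\infty r\rho>0,\qquad\gamma+\sum_e\partial_e\Phi_\gamma=\frac1V. \tag{9}$$
The first formula is a form of the covariance identity of [3].

(i) Oddness follows from the change $r\to-r$. By (9), $V\le1/\gamma$. Centered log-concave laws satisfy $\mathbb E|r|^3\le CV^{3/2}$, so
$$|\partial_\gamma\Phi_\gamma|=\frac{|\mathbb Er^3|}{2V}\le\frac C{\sqrt\gamma}.$$
Since $\Phi_\gamma\to\Phi$ as $\gamma\to0$ by dominated convergence, integration gives the bound.

(ii) Now $\gamma=0$. Property (A1) holds by symmetry. As $\log\rho$ is $4d$-Lipschitz, $\rho$ is bounded above, so $V$ is bounded below and $\partial_e\Phi\le C$.

Suppose $b=g_e\ge2$. The left slope of $\log\rho$ at $b$ is at most $1$, since otherwise concavity would force the mean to be at least $b-1$. The right slope is thus at most $-1$, and $\int_b^\infty r\rho\le(b+1)\rho(b)$. A centered log-concave density satisfies $\rho(0)\ge\exp(-1)\max\rho$ [13]. Hence $\rho\ge\rho(b)/3$ on $[0,b]$, and $V\ge b^3\rho(b)/9$. This gives $\partial_e\Phi\le C/b^2$. The case $g_e\le-2$ is symmetric, so (A2) holds.

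In the limit of (A3), each pair $l\notin I$ contributes to (5), up to a constant, the factor $\exp(-2(|r|-|g_{e_l}|)^+)$. This factor is at most $1$ and tends to $1$. For fixed $0<|t|<1$, dominated convergence shows that the mean eventually has the sign of $-t$. Hence $\Phi(g)\to0$, and dominated convergence in (9) gives (8).

(iii) Outside $[-M,M]$ the density decays at rate at least $1$. Thus $V\le CM^2$, and (9) gives the first bound.

Let $\bar\rho$ be the unnormalized right side of (5) at $t=\Phi(g)$. For $g_e\ge0$,
$$\partial_e\Phi=2\int_{g_e}^\infty r\bar\rho\Big/\int_{\mathbb R}r^2\bar\rho.$$
For $g_e<0$, replace the first integral by $\int_{-\infty}^{g_e}|r|\bar\rho$, which is equal to it. These expressions are $C^1$ in $g$, and $|\partial_{e'}\log\bar\rho|\le1+C|r|$. The average of $|r|$ against either positive integrand is at most $CM$. The boundary term $|g_e|\bar\rho(g_e)$ is at most $C$ times the first integral, because $\log\bar\rho$ is Lipschitz. Logarithmic differentiation gives the second bound. □

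For admissible $\Psi$, consider the scheme
$$u-v=\frac\Lambda h\,\Psi(\nabla u/\varepsilon). \tag{10}$$
As $\Psi$ is bounded, Brouwer's theorem gives a solution. If $(u,v)$ satisfies (10) with $\le$ and $(u',v')$ satisfies it with $\ge$, evaluation at a maximum of $u-u'$ yields
$$\max(u-u')\le\max(v-v'). \tag{11}$$
The solution, written $S[v]$, is therefore unique, and $S$ is nonexpansive in $\ell^\infty$. By translation invariance, $S[f]$ has modulus of continuity $\omega$. It is also bounded by $\|f\|_\infty$.

The same argument solves (6) uniquely. For $\Psi=\Phi$, Lemma 1(i) and (11) give
$$\|\hat u_{\rm ICE}-S[v]\|_\infty\le C\sigma. \tag{12}$$

### 2.4. Removing the noise

The noise $\sigma\xi$ need not be uniformly small. We absorb it with a corrector, in the spirit of [14].

**Lemma 2** *For $\Psi=\Phi$, in the setting of Theorem 1, $\|S[f+\sigma\xi]-S[f]\|_\infty\to0$ in probability.*

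**Proof** By (11) we may assume that $f$ is Lipschitz. If $\varepsilon<h^{1/20}$, then $\|\sigma\xi\|_\infty\to0$ in probability and (11) concludes. So assume $1\le M:=1/\varepsilon\le h^{-1/20}$.

*Linearization.* Let $u=S[f]$, fix $\theta>0$, and set
$$u^\theta(x)=\max_{y\in h\mathbb Z^d}\Big(u(x+y)-\frac{|y|_2^2}{2\theta}\Big).$$
Then $u^\theta\ge u$, $|\nabla u^\theta|\le C$ and $\nabla_eu^\theta+\nabla_{-e}u^\theta\ge-h/\theta$. A maximizer satisfies $|y|\le C\theta$ and $\nabla u^\theta(x)\ge\nabla u(x+y)$. Hence $g=\nabla u^\theta/\varepsilon$ satisfies
$$\Phi(g)\ge T:=\frac h\Lambda(u^\theta-f-C_0\theta),$$
with $C_0$ independent of $\theta$. The other constants may now depend on $\theta$.

At each pixel, let $b_e=(g_e-g_{-e})/2$ and $g^0_e=b_e-Mh/\theta$, so that $g^0\le g$. Let $g^1$ be the first point of the segment from $g^0$ to $g$ at which $\Phi\ge T$. On $[g^0,g^1]$ we have $|\Phi|\le CMh$. All coordinates increase along this segment, so Lemma 1(iii) gives
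$$|\partial_e\Phi(g^1)-\partial_e\Phi(g^0)|\le CM\big(\Phi(g^1)-\Phi(g^0)\big)\le CM^2h.$$
The same bound holds between $g^0$ and $b$, and $\partial_e\Phi(b)=\partial_{-e}\Phi(b)$ by symmetry. The deterministic rates $c_e(x)=\partial_e\Phi(g^1(x))$ thus satisfy
$$0<c_e\le C,\qquad\sum_ec_e\ge\frac1{CM^2},\qquad|c_e-c_{-e}|\le CM^2h. \tag{13}$$

*Averaging.* Put $L\chi(x)=\sum_ec_e(x)(\chi(x+he)-\chi(x))$ and $\nu=h^{2/5}$. The matrix $G=\nu(\nu-L)^{-1}$ is stochastic.

On $h\mathbb Z^d$, let $k_0(x)=\exp(-\alpha|x-y|/h)$ with $\alpha=c\sqrt\nu$ and $c$ a small constant. By (13),
$$Lk_0\le C(\alpha^2+M^2h\alpha)k_0\le\nu k_0,\qquad-Lk_0(y)\ge\frac\alpha{CM^2}.$$
The periodization of $k_0$ is bounded because $\alpha/h\to\infty$. The maximum principle then gives
$$G(x,y)\le CM^2\nu/\alpha\le Ch^{1/10}.$$
Each $G\xi(x)$ is therefore Gaussian with variance at most $Ch^{1/10}$, and $\|G\xi\|_\infty\to0$ in probability.

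*Correction.* Let $\chi=h\sigma G\xi/(\Lambda\nu)$ and $u'=u^\theta+\varepsilon h\chi$. Then $(\Lambda/h)L\chi=\sigma G\xi-\sigma\xi$, and $M\|\chi\|_\infty^2/h\to0$ in probability. Monotonicity and Taylor's formula at $g^1$ give
$$\frac\Lambda h\Phi(\nabla u'/\varepsilon)\ge\frac\Lambda h\big(T+L\chi-CM\|\chi\|_\infty^2\big)\ge u'-(f+\sigma\xi)-C_0\theta-o(1).$$
By (11), $S[f]\le S[f+\sigma\xi]+C_0\theta+o(1)$. Since $S$ is odd, the reverse bound holds too. Finally, $\theta$ is arbitrary. □

## 3. A COMPARISON PRINCIPLE WITHOUT ENERGY

**Theorem 5** *Let $d\ge1$, $f\in C(\mathbb T^d)$, $\Lambda>0$, and let $\Psi$ be admissible.*

*(a) As $(h,\varepsilon)\to(0,0)$, $S[f]$ converges uniformly to a continuous function $U$, which depends on $\Psi$ only through its coefficients.*

*(b) Let $\tilde U$ be the limit for a second admissible scheme with the same coefficients for all $I\ne\{1,\dots,d\}$. If $U(x_0)>\tilde U(x_0)$, then the component of $x_0$ in $\{U>\tilde U\}$ contains a point $z$ that is a local maximum of $U$ and a local minimum of $\tilde U$, with $U(z)\ge U(x_0)$ and $\tilde U(z)\le\tilde U(x_0)$.*

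The proof studies the rescaled functions $(u-c)/\varepsilon$. These are unbounded as $\varepsilon\to0$, so we must allow infinite slopes.

### 3.1. Subsolutions with infinite slopes

Let $J\subset\{1,\dots,d\}$. Let $w_j$ be real functions on translates of the grids $(h_j\mathbb Z/\mathbb Z)^J$, where $h_j\to0$. For $J=\emptyset$ the grid is a single point.

Given $I\subset J$ and $p,X\in\mathbb R^I$, we call $(I,p,X)$ an *upper jet* of $w_j$ at grid points $x_j$ if there are numbers $q_{j,i}$ such that
$$\begin{aligned}
&q_{j,i}\to p_i,&&\nabla_{\pm e_i}w_j(x_j)\le\pm q_{j,i}+h_jX_i/2+o(h_j)&&(i\in I),\\
&|q_{j,i}|\to\infty,&&\arctan\nabla_{\pm e_i}w_j(x_j)\le\pm\arctan q_{j,i}+o(h_j)&&(i\in J\setminus I).
\end{aligned} \tag{14}$$
The sequence $w_j$ is a *subsolution* with source $F_j$ on sets $A_j$ if, along any subsequence and for any upper jet at points $x_j\in A_j$,
$$\limsup F_j(x_j)\le\sum_{i\in I}a_i^I(p)X_i.$$
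An empty sum is zero. Lower jets and *supersolutions* are defined by reversing the inequalities and using $\liminf$.

**Lemma 3** *If $J=\{1,\dots,d\}$ and $\Psi$ is admissible, any sequence $w_j$ is everywhere a subsolution and a supersolution with source $\Psi(\nabla w_j)/h_j$.*

**Proof** Given an upper jet, let $g_{\pm e_i}$ be the right side of the first inequality in (14) for $i\in I$, and $\pm q_{j,i}$ otherwise. By (7), $\Psi(\nabla w_j(x_j))\le\Psi(g)+o(h_j)$. Apply the mean value theorem between $g$ and the balanced vector $(\pm q_{j,i})$. With (A1) and (A3), it gives $\Psi(g)=h_j\sum_{i\in I}a_i^I(p)X_i+o(h_j)$. Lower jets are treated in the same way. □

Now take two sequences $w_j,\tilde w_j$ on possibly different grids in $\mathbb T^J$, with coefficient families $a,\tilde a$. For $0<\delta<1/4$, we say that they form a *$\delta$-pair* if there are $H_j\to\infty$, $\mu>0$ and sources $F_j,\tilde F_j$ such that the sets
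$$P_j=\{(x,y):|x-y|\le\delta,\ w_j(x)\ge-H_j,\ \tilde w_j(y)\le H_j\}$$
have the following properties:

- $w_j$ is a subsolution with source $F_j$ on the first projection of $P_j$;
- $\tilde w_j$ is a supersolution with source $\tilde F_j$ on the second projection;
- $F_j(x)-\tilde F_j(y)\ge\mu$ on $P_j$ for large $j$.

These properties survive passing to a subsequence, or lowering $H_j$ to another sequence tending to infinity. They also hold for $(w_j-t_j,\tilde w_j-\tilde t_j)$, with $H_j$ halved, if $t_j\ge-H_j/2$ and $\tilde t_j\le H_j/2$. We set
$$D_j(t,\tilde t)={\rm dist}\big(\{w_j\ge t\},\{\tilde w_j\le\tilde t\}\big),$$
which is $+\infty$ if either set is empty.

### 3.2. Attraction and avoidance

**Lemma 4 (attraction)** *Consider a $\delta$-pair with $J\ne\emptyset$ and $a^I=\tilde a^I$ for all $I\subsetneq J$. Given $0<\delta_1<\delta$ and $\eta>0$, there is $N$ such that, for large $j$ and all $t\ge-H_j/2$, $\tilde t\le H_j/2$,*
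$$D_j(t,\tilde t)\le\delta_1\ \Longrightarrow\ D_j(t-N,\tilde t+N)<\eta.$$

**Lemma 5 (avoidance)** *For a $\delta$-pair with $a^I=\tilde a^I$ for all $I\subset J$, we have $\liminf D_j(0,0)\ge\delta$.*

We prove both by induction on $|J|$. Lemma 5 holds for $J=\emptyset$: if $P_j$ were nonempty along a subsequence, the empty jet would give $\limsup F_j\le0\le\liminf\tilde F_j$, contradicting $\mu>0$.

**Proof of Lemma 4, given Lemma 5 in dimension $|J|-1$**

*Step 1: a stable distance.* Suppose the statement fails. After extraction and subtraction of constants, $D_j(0,0)\le\delta_1$ and $D_j(-j,j)\ge\eta$. Extract again so that $D_j(-m,m)$ converges for every integer $m\ge0$. These limits decrease to some $\ell\in[\eta,\delta_1]$.

Choose $K_j\to\infty$ so slowly that $K_j^2\le H_j$ and $D_j(-K_j^2,K_j^2)\to\ell$. By monotonicity, $D_j(-K_j,K_j)\to\ell$ as well. Replace $H_j$ by $K_j^2$. Along a subsequence there are points $x_j\to\bar x$ and $y_j\to\bar y=\bar x+\zeta$ with
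$$w_j(x_j)\ge-K_j,\qquad\tilde w_j(y_j)\le K_j,\qquad|\zeta|=\ell.$$

*Step 2: eliminating a coordinate.* Choose $k$ with $\zeta_k\ne0$. We take $\zeta_k>0$, the other case being symmetric. Write $x=(x',x_k)$ and put
$$\tau=\frac{\min(\zeta_k,\delta-\ell)}{10},\qquad\psi_j(r)=K_j\log\frac{4\tau}r\quad(0<r<4\tau).$$
Define functions on grids of $\mathbb T^{J\setminus\{k\}}$ by
$$\begin{aligned}
w'_j(x')&=3K_j+\max_r\big[w_j(x',\bar x_k-\tau+r)-\psi_j(r)\big],\\
\tilde w'_j(y')&=-3K_j+\min_{\tilde r}\big[\tilde w_j(y'+\zeta',\bar y_k+\tau-\tilde r)+\psi_j(\tilde r)\big],
\end{aligned}$$
where $r,\tilde r\in(0,4\tau)$ run over the values giving grid points. As sources, take the values of $F_j$ and $\tilde F_j$ at chosen extremizers. We claim that $(w'_j,\tilde w'_j)$ is a $\tau$-pair with threshold $H_j/2$.

Let $|x'-y'|\le\tau$, $w'_j(x')\ge-H_j/2$ and $\tilde w'_j(y')\le H_j/2$. Let $x,y\in\mathbb T^J$ be the extremizers, with parameters $r,\tilde r$. Since $\psi_j\ge0$, for large $j$ we have $w_j(x)\ge-H_j$ and $\tilde w_j(y)\le H_j$. Consequently
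$$\ell-o(1)\le|x-y|\le|\zeta'|+\tau+(\zeta_k+2\tau-r-\tilde r)=\ell+3\tau-r-\tilde r.$$
Thus $(x,y)\in P_j$, which gives the gap $\mu$ between the sources. Also $r,\tilde r\le3\tau+o(1)$, so each parameter can be increased by one grid step within its window.

Dropping the index $j$, maximality gives
$$\nabla_{e_k}w(x)\le-\frac K{r+h},\qquad\nabla_{-e_k}w(x)\le\frac K{r-h}\quad\text{if }r>h.$$
Put $q=-K/(r+h)$, so that $|q|\to\infty$. Whether or not $r>h$,
$$\arctan\nabla_{-e_k}w(x)\le\frac\pi2-\arctan\frac{(r-h)^+}K\le-\arctan q+\frac{2h}K.$$
So coordinate $k$ satisfies the second line of (14). In the other directions, $\nabla_ew(x)\le\nabla_ew'(x')$. Every upper jet of $w'_j$ at such points $x'$ is therefore an upper jet of $w_j$ at the maximizers, and $w'_j$ is a subsolution. The symmetric argument applies to $\tilde w'_j$, which proves the claim.

*Step 3: contradiction.* Since $\log4<2$, for large $j$ we have $w'_j(x'_j)\ge0$ and $\tilde w'_j(y'_j-\zeta')\le0$. The distance between these two points tends to zero. This contradicts Lemma 5 on $J\setminus\{k\}$. □

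**Proof of Lemma 5, given Lemma 4 in dimension $|J|$**

Suppose that $D_j(0,0)\le\delta_1$ along a subsequence, with $0<\delta_1<\delta$.

*Step 1: choice of levels.* Put $r_0=\delta_1/(2d)$. Cover $\mathbb T^J$ by finitely many nonempty open sets $Q$ of Euclidean diameter less than $r_0$. Choose $\eta>0$ such that any two points at distance less than $\eta$ lie in a common $Q$. Set
$$t_j^Q=\max_Qw_j,\qquad\tilde t_j^Q=\min_Q\tilde w_j.$$
By Lemma 4, there is $N$ such that, for large $j$ and $t\ge-H_j/2$, $\tilde t\le H_j/2$,
$$D_j(t,\tilde t)\le\delta_1\ \Longrightarrow\ t_j^Q\ge t-N\text{ and }\tilde t_j^Q\le\tilde t+N\text{ for some }Q. \tag{15}$$

Extract so that all the sequences $t_j^Q,\tilde t_j^Q$ and their differences converge in $[-\infty,\infty]$. Write $Q'\succeq Q$ if $t_j^{Q'}-t_j^Q$ is bounded below and $\tilde t_j^{Q'}-\tilde t_j^Q$ is bounded above. This is a preorder on a finite set.

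By (15) at $(0,0)$, some $Q$ has $t_j^Q$ bounded below and $\tilde t_j^Q$ bounded above. Fix a maximal such $Q$. For each $Q'\succeq Q$, maximality implies that both differences are bounded. Subtract $t_j^Q$ from $w_j$ and $\tilde t_j^Q$ from $\tilde w_j$.

There is now a constant $C_1$ with the following property. If $|x_j-y_j|\le\delta_1$, with $w_j(x_j)$ bounded below and $\tilde w_j(y_j)$ bounded above, then
$$\limsup w_j(x_j)\le C_1,\qquad\liminf\tilde w_j(y_j)\ge-C_1. \tag{16}$$
Indeed, apply (15) to the values at $x_j$ and $y_j$. Any $Q'$ obtained for infinitely many $j$ satisfies $Q'\succeq Q$. Its two levels are thus bounded, and there are finitely many such $Q'$.

*Step 2: limit functions.* Extend $w_j$ by $-\infty$ and $\tilde w_j$ by $+\infty$ off their grids. Every sequence of extended-real functions on a compact metric space has a $\Gamma$-convergent subsequence [15]. So we may assume that $-w_j$ and $\tilde w_j$ $\Gamma$-converge to $-W$ and $\tilde W$. Then $W$ is upper semicontinuous and $\tilde W$ is lower semicontinuous. Consider
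$$W(x)-\tilde W(y)-\frac1{r_0^2-|x-y|_2^2} \tag{17}$$
on the pairs with $|x-y|_2<r_0$, $W(x)>-\infty$ and $\tilde W(y)<\infty$.

This set of pairs is nonempty, since it contains any limit of the extremizers in $Q$. On it, $W(x)\le C_1$ and $\tilde W(y)\ge-C_1$, by (16) applied to recovery sequences. Hence (17) attains a finite maximum at some $(\bar x,\bar y)$. The same bounds show that $W\le C_1$ near $\bar x$ and $\tilde W\ge-C_1$ near $\bar y$.

*Step 3: the maximum principle.* We use the theorem on sums [16, Theorem 3.2]. At a local maximum of $W(x)-\tilde W(y)$ minus a smooth function of $x-y$, it provides a vector $p$ and symmetric matrices $X\le Y$. The pair $(p,X)$ belongs to the closure of the second-order superjet of $W$ at $\bar x$, and $(p,Y)$ to the closure of the subjet of $\tilde W$ at $\bar y$. Infinite values are harmless here: truncating $W$ far below and $\tilde W$ far above preserves the local maximum and these jets.

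Write $\mathcal N[\varphi]=\sum_{i\in J}a_i^J(D\varphi)\,\partial_{ii}\varphi$. The coefficients are continuous and nonnegative. We therefore obtain points $x,y$ near $\bar x,\bar y$ and $C^2$ functions $\varphi,\tilde\varphi$ such that $W-\varphi$ has a finite strict local maximum at $x$, $\tilde W-\tilde\varphi$ has a finite strict local minimum at $y$, and
$$\mathcal N[\varphi](x)\le\mathcal N[\tilde\varphi](y)+\mu/2.$$

By $\Gamma$-convergence, $w_j-\varphi$ has local grid maxima $x_j\to x$ with $w_j(x_j)\to W(x)$. At these points, $(J,D\varphi(x),(\partial_{ii}\varphi(x))_i)$ is an upper jet. Similarly there are local minima $y_j\to y$ of $\tilde w_j-\tilde\varphi$, with the corresponding lower jet. For large $j$ we have $(x_j,y_j)\in P_j$, so
$$\mu\le\limsup\big(F_j(x_j)-\tilde F_j(y_j)\big)\le\mathcal N[\varphi](x)-\mathcal N[\tilde\varphi](y)\le\mu/2,$$
a contradiction. □

### 3.3. Proof of Theorem 5

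Let $u_j,\tilde u_j$ solve two admissible schemes with datum $f$ and parameters $(h_j,\varepsilon_j)\to0$ and $(\tilde h_j,\tilde\varepsilon_j)\to0$. By equicontinuity we may assume that they converge uniformly to functions $U,\tilde U$ of modulus $\omega$.

If $c-\tilde c>\omega(\delta)$, then
$$w_j=\frac{u_j-c}{\varepsilon_j},\qquad\tilde w_j=\frac{\tilde u_j-\tilde c}{\tilde\varepsilon_j} \tag{18}$$
form a $\delta$-pair with $H_j=(\varepsilon_j+\tilde\varepsilon_j)^{-1/2}$. Indeed, Lemma 3 applies with sources $(u_j-f)/\Lambda$ and $(\tilde u_j-f)/\Lambda$. On $P_j$ these differ by at least $(c-\tilde c-\omega(\delta)-o(1))/\Lambda$.

(a) Suppose all the coefficients agree and $U(x)>c>\tilde c>\tilde U(x)$. Then $D_j(0,0)\to0$, which contradicts Lemma 5 for small $\delta$. Hence $U\le\tilde U$, and by symmetry $U=\tilde U$. All subsequential limits therefore coincide.

(b) Let $O$ be the component of $x_0$, and choose $\delta<1/4$ with $3\omega(\delta)<U(x_0)-\tilde U(x_0)$. Suppose that
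$$x\in O,\quad|x-y|<\delta,\quad U(x)\ge U(x_0),\quad\tilde U(y)\le\tilde U(x_0).$$
We claim that some $z\in O$ satisfies
$$U(z)\ge U(x),\qquad\tilde U(z)\le\tilde U(y). \tag{19}$$

Take $c<U(x)$ and $\tilde c>\tilde U(y)$ with $c-\tilde c>3\omega(\delta)$, and use (18). For large $j$, we have $U>\tilde U$ on the $\delta$-ball around any point of the first projection of $P_j$. If its center is in $O$, this ball lies in $O$. Redefining $w_j=-2H_j$ outside $O$ therefore leaves a $\delta$-pair.

We have $D_j(0,0)\le|x-y|+o(1)$. Lemma 4 gives points $x_j\in O$ and $y_j$ at distance less than $\eta$ with
$$u_j(x_j)\ge c-N\varepsilon_j,\qquad\tilde u_j(y_j)\le\tilde c+N\tilde\varepsilon_j.$$
Let $j\to\infty$, then $\eta\to0$, and then $(c,\tilde c)\to(U(x),\tilde U(y))$. We obtain $z\in\overline O$ satisfying (19). Since $U(z)>\tilde U(z)$, it lies in $O$.

Now let $z$ maximize $U-\tilde U$ on the compact set $O\cap\{U\ge U(x_0),\ \tilde U\le\tilde U(x_0)\}$. The open $\delta$-ball around $z$ lies in $O$. If it contained a point $x$ with $U(x)>U(z)$, the claim applied to $(x,z)$ would contradict maximality. The claim applied to $(z,y)$ likewise excludes $\tilde U(y)<\tilde U(z)$ in this ball. □

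## 4. COMPARISON WITH THE POSTERIOR MEAN

### 4.1. A variational scheme

**Lemma 6** *Let $a$ be even and continuous, with $0<a(p)\le C/(1+p^2)$. Put $A(p)=\int_0^pa$ and $k=\int_0^\infty a$. Then $\tilde\Psi(g)=\sum_eA(g_e)$ is admissible with $\tilde a_i^I(p)=a(p_i)$, and its limit is $R_{k\Lambda}[f]$.*

**Proof** Admissibility is immediate. With $B(p)=\int_0^pA$, equation (10) is the optimality condition for the convex energy
$$h^d\sum_{x\in\Omega}\Big(\frac{(u-f)^2}2+\Lambda\sum_i\varepsilon B(\nabla_{e_i}u/\varepsilon)\Big). \tag{20}$$
For every $\eta>0$,
$$(k-\eta)|t|-C_\eta\varepsilon\le\varepsilon B(t/\varepsilon)\le k|t|.$$
Compare the minimizer with the samples of a smooth function $\varphi$, and apply lower semicontinuity of the total variation to its piecewise constant interpolant. This shows that the energy (2) of the limit, with weight $k\Lambda$, is at most that of $\varphi$. By mollification, the limit minimizes this energy. □

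### 4.2. Proof of Theorems 1 and 2

Define $U_\Lambda[f]$ by Theorem 5(a) with $\Psi=\Phi$. The convergence of TV-ICE follows from (12) and Lemma 2.

For TV-LSE, take any $a$ with $k=1$ in Lemma 6. At fixed $h$, the minimizer of (20) tends as $\varepsilon\to0$ to the discrete ROF solution for $f$. The latter therefore converges uniformly to $R_\Lambda[f]$ as $h\to0$. Since ROF is nonexpansive in $\ell^2$, the noise changes it by at most $\sigma^2h^d\sum\xi^2$ in mean square, and this tends to zero in probability.

It remains to use the known bound between mean and mode [5]. The function $\mathcal V=-\log\pi$ is $\sigma^{-2}$-strongly convex, so integration by parts gives
$$n^d=\mathbb E_\pi\langle D\mathcal V(u),u-\hat u_{\rm ROF}\rangle\ge\sigma^{-2}\,\mathbb E_\pi\|u-\hat u_{\rm ROF}\|_2^2.$$
Thus $h^d\|\hat u_{\rm LSE}-\hat u_{\rm ROF}\|_2^2\le\sigma^2$, which completes the proof of Theorem 1.

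For $|I|=1$ and $p\ge0$, formula (8) reads
$$a(p)=\frac{p/2+1/4}{p^3/3+p^2/2+p/2+1/4}.$$
The substitution $t=1/(2p+1)$ gives $\int_0^\infty a=\kappa$. The scheme of Lemma 6 built from this even function has limit $R_{\kappa\Lambda}[f]$, and it has the same coefficients as $\Phi$ for $|I|=1$. Theorem 2 is now Theorem 5(a) for $d=1$, and Theorem 5(b) for $d=2$. □

### 4.3. Proof of Theorem 3

*Step 1: both limits tend to $f$ as $\Lambda\to0$.* Let $u=S[f]$ for an admissible scheme. Fix a grid point, taken as the origin, and $k>\pi$. Let $x$ maximize
$$u(x)+\frac\varepsilon k\sum_i\log\cos(kx_i)$$
over the grid points with all $|x_i|<\pi/(2k)$. Then $\arctan(\nabla_{\pm e_i}u(x)/\varepsilon)\le\pm kx_i+kh$. This also holds when the neighbor is outside the cube, since the right side is then at least $\pi/2$.

By (A1) and (7), $u(x)-f(x)\le C\Lambda k$. Hence
$$u(0)\le u(x)\le f(0)+\omega(\pi/k)+C\Lambda k.$$
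The lower bound is symmetric. Taking $k=\Lambda^{-1/2}$ shows that $U$ and $R$ tend uniformly to $f$.

Choose $r>0$ such that $T=[s_1-3r,s_2+3r]$ contains no critical value. Choose $m>0$ such that $\max_i|\partial_if|\ge4m$ on $f^{-1}(T)$. We take $\Lambda$ small enough that $U$ and $R$ are within $r/8$ of $f$.

*Step 2: local comparison for ROF.* Let $L_f$ be the Lipschitz constant of $f$. Then $R$ is $L_f$-Lipschitz and satisfies the optimality condition [17]
$$R-f=\kappa\Lambda\,{\rm div}Z,\qquad|Z_i|\le1,\qquad Z_i\,\partial_iR=|\partial_iR|\ \text{ a.e.} \tag{21}$$
Suppose two Lipschitz functions $R_1,R_2$ satisfy (21) in an open set, with data $f_1\le f_2$, and $R_1\le R_2$ on its boundary. Testing the difference of the equations with $(R_1-R_2)^+$ shows that $R_1\le R_2$ inside.

It follows that, on any compact set where $\partial_1f\,\partial_2f\ne0$, we have $R=f$ for small $\Lambda$. Indeed, for $y$ in this set, the partial derivatives of $f\pm|\cdot-y|_2^2$ have constant signs on a ball around $y$ whose radius is independent of $y$. Each of these two functions solves (21) there, with itself as datum and $Z$ constant. For small $\Lambda$ they bound $R$ on the boundary of the ball, hence at $y$.

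*Step 3: $R$ has no local extremum at these levels.* For $e\in E$, let
$$O_e=\{x:f(x)\in{\rm int}\,T,\ e\cdot Df(x)>2m\}.$$
These sets cover $f^{-1}({\rm int}\,T)$. At a point of $\partial O_e$, either $f\in\partial T$ or $e\cdot Df=2m$. In the second case both partial derivatives are nonzero. By Step 2, for small $\Lambda$ we have $R=f$ on a neighborhood of all points of the second kind.

Take a smooth function $\chi\le m$ that equals $m$ on $[s_1-r,s_2+r]$ and $-L_f$ outside $(s_1-2r,s_2+2r)$. For small $t>0$, set
$$R_1=R+t\chi(R),\qquad R_2=R(\cdot+te).$$
Since $R_1$ is an increasing function of $R$, it solves (21) with the same field $Z$ and datum $f+t\chi(R)$. On $\overline{O_e}$ this datum is at most $f+tm\le f(\cdot+te)$, which is the datum of $R_2$.

At boundary points of the first kind, $R_1=R-tL_f\le R_2$. At those of the second kind, $R_1\le f+tm\le R_2$. Therefore
$$R(x+te)\ge R(x)+t\chi(R(x))\qquad(x\in O_e).$$
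Applying this at $x$ and at $x-te$ shows that $R$ has no local extremum with value in $(s_1-r,s_2+r)$.

*Step 4: conclusion.* If $U(x)\ne R(x)$, Theorem 2 gives a local extremum $z$ of $R$ with
$$|R(z)-R(x)|\le|U(z)-R(z)|\le r/4.$$
By Step 3, $f(x)$ is then at distance more than $r/2$ from $[s_1,s_2]$. In particular, $U(x)$ and $R(x)$ lie strictly on the same side of this interval. Both assertions follow. □

### 4.4. Proof of Theorem 4

If $f$ depends only on $x_1$, so does $S[f]$, by uniqueness. It solves the one-dimensional scheme associated with $\Phi(g_{e_1},g_{-e_1},0,0)$. This scheme is admissible, with the even coefficient $a_1^{\{1,2\}}(p,0)$. By (8), for $p\ge0$ this coefficient equals
$$\frac{(p/4+1/16)\exp(-2p)}{1/4-(p^2/4+3p/8+7/32)\exp(-2p)},$$
which is the integrand in (4). Theorem 5(a) and Lemma 6 give $U_\Lambda[f]=R_{\kappa'\Lambda}[f]$.

The denominator in (4) is at least
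$$1+4p+8p^2+\tfrac{32}3p^3+\tfrac{16}3p^4\ge(1+4p)\big(1+\tfrac92p^2\big),$$
because the difference $p^2(\frac72-\frac{22}3p+\frac{16}3p^2)$ is nonnegative. Together with $t^3\le t^2$ in (3), this yields
$$\kappa'\le\frac{\pi\sqrt2}3<\frac32<\frac{3\arctan\sqrt5}{\sqrt5}\le\kappa.$$

Finally, let $b(t)=M\cos(2\pi t)$. For $0<\alpha<M/(2\pi)$, the optimality condition shows that $R_\alpha[b]$ is $b$ clipped at $\pm\tau_\alpha$, where $\int_{\mathbb T}(b-\tau_\alpha)^+=2\alpha$. The level $\tau_\alpha$ is strictly decreasing in $\alpha$. If $\Lambda'\ne\kappa'\Lambda$, the image $f(x)=b(x_1)$ with $M$ large therefore has $U_\Lambda[f]\ne R_{\Lambda'}[f]$.

If $\Lambda'=\kappa'\Lambda$, take $f(x)=b(x_1)+b(x_2)$. The optimality condition gives
$$R_\alpha[f](x)=R_\alpha[b](x_1)+R_\alpha[b](x_2).$$
By (10), $U_\Lambda[f]=M\,U_{\Lambda/M}[f/M]$, and ROF scales in the same way. Since $1$ is a regular value of $f/M$, Theorem 3 gives, for large $M$,
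$$U_\Lambda[f](0,\tfrac14)=\tau_{\kappa\Lambda}\ne\tau_{\Lambda'}=R_{\Lambda'}[f](0,\tfrac14).\qquad\square$$

The last example also shows that no other constant can replace $\kappa$ in Theorem 3.

These results are asymptotic and come without a rate. They concern continuous images and structure on gray-level scales much larger than $\sigma$. The experiment in [3], where $\lambda/\sigma\approx2$ and the fitted ratio of weights is about $1.08$, lies outside this regime. A quantitative comparison at such parameters remains open, as do the case of discontinuous images and an explicit law for the heights of the TV-ICE plateaus.
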